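\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}

\title{The Chen-Teboulle algorithm tolerates freely varying long steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask in which intervals the step-size of the Chen-Teboulle algorithm may vary arbitrarily. We find the intervals that admit a common Hilbert norm, and show that convergence extends beyond them. In particular, the optimal constant-step bound survives if and only if the ratio of the endpoints is at most $(3+\sqrt{41})/4$.
\end{abstract}

\section{Background}
Using the change of norm of \cite{HY}, Becker \cite{Becker} identified the Chen-Teboulle algorithm \cite{CT} for minimizing $f(x)+g(Ax)$ with a proximal point algorithm. This gives convergence for a constant step-size $\lambda$ with $\lambda L<1$, where $L=\sqrt{\|A\|^2+1}$; see also \cite{MNZ}. Ma \cite{Ma}, building on \cite{HMY}, improved the condition to $\lambda L<2/\sqrt3$, which is optimal for constant steps. Related constant-step bounds are in \cite{LY,BUG,Upa}.

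In the original algorithm, however, the step-size may change arbitrarily from one iteration to the next, within a small interval. The Euclidean arguments of \cite{CT,Tseng,Solodov} permit such changes, but they stop at $\lambda_kL<1$. The norm in \cite{Becker} depends on $\lambda$, and general results on varying norms or step-sizes require summable changes \cite{CV,ABDT}. Line-search methods such as \cite{MP} instead test each step. We know of no result that lets the steps move freely above $1/L$.

We show that they can, by an amount that depends on the \emph{shortest} step allowed. One scaled norm serves all steps with $\lambda_kL\in[a,b]$, $a\le b/2$, as soon as $a^2-ab+b^2<1$. This is Becker's bound at $a=0$ and Ma's bound at $a=b/2$, and no Hilbert norm does better. The true convergence region is nevertheless larger. We determine its boundary exactly for $b/a\le(3+\sqrt5)/2$, and to first order as $b/a\to\infty$. For the ratios in between we obtain only upper and lower bounds.

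\subsection{Proximal point algorithm}
All spaces are real Hilbert spaces, and our terminology follows \cite{BC}. For a bounded, self-adjoint, strongly positive $V$, write $\|w\|_V^2=\<Vw,w\>$. Let $\A$ be maximal monotone and have a zero. The iteration $w_{k+1}=(V+\lambda_k\A)^{-1}Vw_k$ has two non-increasing quantities: the distance to any zero in $\|\cdot\|_V$, and the residual in $\|\cdot\|_{V^{-1}}$. Br\'ezis and Lions \cite{BL} combined them to prove convergence when $\sum\lambda_k^2=\infty$, and we will reuse their argument.

Each convergence proof below ends with the following form of Opial's lemma \cite[Lemma~2.47, Prop.~20.38]{BC}. If $\|w_k-w^*\|_V$ converges for every zero $w^*$, and $\dist(0,\A w_k)\to0$, then $w_k$ converges weakly to a zero.

\section{Chen-Teboulle algorithm}
Let $f$ and $g$ be proper, lower semi-continuous and convex, and let $A$ be bounded and linear. Put $u=(x,z)$, $F(u)=f(x)+g(z)$ and $Ku=Ax-z$, so that $\|K\|=L$. The problem is to minimize $F(u)$ subject to $Ku=0$. Its saddle-points $w=(u,y)$ are the zeros of the maximal monotone operator
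\[
\A w=\big(\partial F(u)+K^*y,\;-Ku\big),
\]
and we assume that one exists. The algorithm is
\begin{align*}
p_{k+1}&=y_k+\lambda_kKu_k,\\
u_{k+1}&=(I+\lambda_k\partial F)^{-1}(u_k-\lambda_kK^*p_{k+1}),\\
y_{k+1}&=y_k+\lambda_kKu_{k+1}.
\end{align*}
Call an interval $[a,b]\subset(0,\infty)$ \emph{safe} if $w_k$ converges weakly to a saddle-point for every problem, every starting point, and every sequence with $\lambda_kL\in[a,b]$. For $0<r\le1$, let
\[
\beta(r)=\sup\{b:\ [rb,b]\text{ is safe}\}.
\]
This function is non-decreasing. Appending an independent coordinate to a problem can increase $L$ at will, so $[rb,b]$ is safe for every $b<\beta(r)$. The result of \cite{Ma} is $\beta(1)=2/\sqrt3$. Set
\[
r_0=\frac{\sqrt{41}-3}{8},\qquad r_1=\frac{3-\sqrt5}{2},\qquad
\beta_1(r)^2=\frac{8}{3+2r+3r^2+(1+r)\sqrt{9-22r+9r^2}}.
\]
We will prove that $\beta(r)\ge(1-r+r^2)^{-1/2}$ for all $r\le1/2$, and that
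\[
\boxed{\;\beta(r)=\begin{cases}
2/\sqrt3, & r_0\le r\le1,\\
\beta_1(r), & r_1\le r\le r_0,\\
1+\frac\pi4r+O(r^2), & r\to0.
\end{cases}\;}
\]

Dividing $F$ and $K$ by a constant, and multiplying the steps by it, does not change the iterates. In the proofs we therefore take $\|K\|\le1$ and call the rescaled steps $s_k$. Unless stated otherwise the constant is $L$, so $s_k=\lambda_kL$. We write $q=1-s^2$, $q_k=1-s_k^2$ and $\eps=b^2-1$.

\subsection{Linear example}\label{sec:linear}
All our upper bounds come from $f=g=0$ on the real line, with any scalar $A$. The component of $u$ in $\ker K$ never moves. With $h=Ku$, the saddle-points are given by $y=h=0$, and a step of size $s$ acts on $(y,h)$ by
\[
T_s=\begin{pmatrix}q&qs\\-s&q\end{pmatrix}.
\]
For $b>1$ the eigenvalues of $T_b$ are $-\eps\pm b\sqrt\eps$. They lie in $[-1,1]$ exactly when $b^2\le4/3$, so $\beta\le2/\sqrt3$.

For $a=\sin\theta<1$ and $c=\cos\theta$, induction gives
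\[
T_a^n=c^n\begin{pmatrix}\cos n\theta&c\sin n\theta\\-c^{-1}\sin n\theta&\cos n\theta\end{pmatrix},
\]
and therefore
\begin{equation}\label{eq:Delta}
\Delta_n:=\det(I+T_bT_a^n)=1-\eps c^{2n}-c^n\big[2\eps\cos n\theta+b(c-\eps/c)\sin n\theta\big].
\end{equation}
If $\Delta_n\le0$, then $T_bT_a^n$ has a real eigenvalue at most $-1$. Repeating $n$ short steps and one long step then fails to converge, so $[a,b]$ is not safe. For $n=1$ and $a=rb$,
\begin{equation}\label{eq:Delta1}
\Delta_1=4-(3+2r+3r^2)b^2+r(1+3r+r^2)b^4 .
\end{equation}
For $r\le1/2$ the smallest positive root is $b=\beta_1(r)$, so $\beta(r)\le\beta_1(r)$.

Next let $a\to0$, $1\le b\le1+a$ and $n=\lfloor\pi/(2\theta)\rfloor$. Then $\cos n\theta=O(a)$, $\sin n\theta=1+O(a^2)$ and $c^n=1-\frac\pi4a+O(a^2)$. Thus $\Delta_n=\frac\pi4a-(b-1)+O(a^2)$, uniformly in $b$, which gives
\begin{equation}\label{eq:upper}
\beta(r)\le1+\tfrac\pi4r+O(r^2).
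\end{equation}

The example also shows that the identification in \cite{Becker} is special to constant steps. The proximal point form derived there is $h^+=h-sy$, $y^+=y+s(2h^+-h)$. If $(h,y)=\rho(\cos\phi,\sin\phi)$, one step adds $s+O(s^2)$ to $\phi$ and $s^2(2\cos2\phi-1)+O(s^3)$ to $\log\rho^2$. Choose $s=b$ when $2\cos2\phi>1$, and $s=b/6$ otherwise. By a Riemann sum, each half-turn adds
\[
b\Big[\big(\sqrt3-\tfrac\pi3\big)-\tfrac16\big(\sqrt3+\tfrac{2\pi}3\big)\Big]+O(b^2)
\]
to $\log\rho^2$, and the bracket exceeds $0.04$. So that form can diverge with steps in $[b/6,b]$ for every small $b$.

\subsection{Scaled norm view-point}
We return to the general problem. Let $M=K^*K$ and define
\[
v_k=(u_k-u_{k+1})/s_k,\qquad h_k=Ku_k,\qquad Q_k=I-s_k^2M,\qquad e_{k+1}=Q_kv_k .
\]
Since $p_{k+1}=y_{k+1}+s_k^2Kv_k$, the algorithm gives
\[
(e_{k+1},-h_{k+1})\in\A w_{k+1},\qquad w_k-w_{k+1}=s_k(v_k,-h_{k+1}),\qquad h_{k+1}=h_k-s_kKv_k .
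\]
Fix a saddle-point $w^*$ and let $E_k=\|w_k-w^*\|^2$. Monotonicity between $w_{k+1}$ and $w^*$ says that $\<(v_k,-h_{k+1}),w_{k+1}-w^*\>\ge s_k^2\<Kv_k,h_{k+1}\>$. Hence $E_k-E_{k+1}\ge D_k$, where
\begin{equation}\label{eq:D}
D_k=s_k^2\big(\|v_k\|^2+2s_k\<Kv_k,h_{k+1}\>+\|h_{k+1}\|^2\big)
=s_k^2\big(\|v_k\|^2-s_k^2\|Kv_k\|^2+\|h_k\|^2\big).
\end{equation}
Monotonicity between $w_{k+1}$ and $w_k$ gives, for $k\ge1$,
\begin{equation}\label{eq:mono}
\|v_k\|^2\le\<e_k,v_k\>+s_k\<h_k,Kv_k\>.
\end{equation}

When $s_k>1$, the quantity $D_k$ can be negative. As in the constant-step analysis of \cite{HMY}, we correct the distance by a multiple of $\|h_k\|^2$. The multiple must now suit a whole interval of steps. Suppose that
\begin{equation}\label{eq:ellipse}
0\le a\le b/2,\qquad a^2-ab+b^2<1,
\end{equation}
and choose
\[
P=I-abM,\qquad V=\begin{pmatrix}P&0\\0&I\end{pmatrix},\qquad \varrho=\frac{b-a}{\sqrt{1-ab}} .
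\]
Condition \eqref{eq:ellipse} gives $b^2<4/3$, $ab<2/3$ and $\varrho<1$. In particular $\frac13I\preceq P\preceq I$. For positive $s\in[a,b]$ we have $|s-ab/s|\le b-a$, and so
\begin{equation}\label{eq:key}
(s-ab/s)^2M\preceq\varrho^2P .
\end{equation}
Since $\|w_k-w^*\|_V^2=E_k-ab\|h_k\|^2$, equations \eqref{eq:D} and \eqref{eq:key} yield
\begin{align}
\|w_k-w^*\|_V^2-\|w_{k+1}-w^*\|_V^2
&\ge s_k^2\big(\|v_k\|_P^2+2(s_k-ab/s_k)\<Kv_k,h_{k+1}\>+\|h_{k+1}\|^2\big)\notag\\
&\ge(1-\varrho)s_k^2\big(\|v_k\|_P^2+\|h_{k+1}\|^2\big).\label{eq:fejer}
\end{align}

The squared dual norm of the residual is $R_k=\|e_k\|_{P^{-1}}^2+\|h_k\|^2$. By \eqref{eq:mono} and Young's inequality,
\[
\|h_{k+1}\|^2\le\|h_k\|^2+2\<e_k,v_k\>-\<(I+Q_k)v_k,v_k\>\le R_k-\<(I+Q_k-P)v_k,v_k\>.
\]
All the operators here are functions of $M$, and \eqref{eq:key} gives
\[
I+Q_k-P-Q_k^2P^{-1}=s_k^2MP^{-1}\big(P-(s_k-ab/s_k)^2M\big)\succeq0 .
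\]
Therefore $R_{k+1}\le R_k$. Also $\|Q_k\|\le1$, so $Q_k^2P^{-1}\preceq9P$, and the right side of \eqref{eq:fejer} is at least $(1-\varrho)s_k^2R_{k+1}/9$. Summing and undoing the rescaling, we obtain
\begin{equation}\label{eq:rate}
\dist(0,\A w_k)^2\le\frac{9\,\|w_0-w^*\|^2}{(1-\varrho)\sum_{j<k}\lambda_j^2}.
\end{equation}

Could another Hilbert norm do better? Let $0<a\le b/2$, and suppose that in the linear example neither $T_a$ nor $T_b$ increases a positive definite form $y^2+2\kappa yh+(1-\gamma)h^2$. For a step $s$, use the coordinates $(v,h^+)$ given by $h=h^++sv$, $y=qv-sh^+$. The form decreases by
\[
\big(s^2(1-\gamma)+2\kappa sq\big)v^2+2s(s^2-\gamma-\kappa s)\,vh^++(s^2-2\kappa s)(h^+)^2 .
\]
The determinant of this expression is $-s^2\psi(s^2)$, where $\psi(t)=t^2-(1+\gamma+3\kappa^2)t+\gamma^2+4\kappa^2$. So the affine function $\psi(t)-(t-a^2)(t-b^2)$ is non-positive at $a^2$ and $b^2$. It is then non-positive at the intermediate point $t=2ab$, which reads
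\[
2ab\,(a^2-ab+b^2-1)+(\gamma-ab)^2+(4-6ab)\kappa^2\le0 .
\]
The eigenvalues of $T_b$ force $b^2\le4/3$, so $ab\le2/3$. Hence $a^2-ab+b^2\le1$. Together with Opial's lemma, this proves the following.

\begin{theorem}\label{thm:norm}
Assume \eqref{eq:ellipse}, and let $\lambda_k>0$ satisfy $\lambda_kL\in[a,b]$. Then the $V$-distance to every saddle-point is non-increasing, and the last iterate satisfies \eqref{eq:rate}. If $\sum\lambda_k^2=\infty$, then $w_k$ converges weakly to a saddle-point. Conversely, if $0<a\le b/2$ and $a^2-ab+b^2>1$, then already for $f=g=0$ there is no Hilbert norm in which the distance to saddle-points is non-increasing for all such steps.
\end{theorem}

The condition $\sum\lambda_k^2=\infty$ matters only for $a=0$, and there it is necessary. Without it, $\prod\det T_{s_k}=\prod q_k>0$, so the products of the $T_{s_k}$ do not tend to zero.

\subsection{Beyond a fixed norm}\label{sec:beyond}
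To go further, we correct $E_k$ by a non-quadratic function of the residual. Non-quadratic Lyapunov functions are standard for switched linear systems \cite{Jungers}, and inequalities between consecutive iterates are used systematically in \cite{LRP}. The work here is to carry a Lyapunov function of the linear example over to all $f$, $g$ and $A$.

Let $a>0$. We keep track of four non-negative numbers:
\[
H_k=\|h_k\|,\qquad W_k=\|Kv_k\|,\qquad Z_k=\<(I-M)v_k,v_k\>^{1/2},\qquad G_{k+1}=|q_k|W_k .
\]
Then $\|v_k\|^2=W_k^2+Z_k^2$ and $D_k=s_k^2(q_kW_k^2+Z_k^2+H_k^2)$. The triangle inequality gives
\begin{equation}\label{eq:tri}
H_{k+1}\ge|H_k-s_kW_k| .
\end{equation}
Writing $Q_{k-1}=q_{k-1}M+(I-M)$ in \eqref{eq:mono}, and applying Cauchy-Schwarz to each part, gives
\begin{equation}\label{eq:scalar}
W_k^2+Z_k^2\le(G_k+s_kH_k)W_k+Z_{k-1}Z_k .
\end{equation}

We claim that $w_k$ converges weakly to a saddle-point if there are numbers $\Psi_k$, independent of $w^*$, and constants $0\le\eta<1$, $\delta>0$ and $C$ such that for $k\ge1$
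\begin{equation}\label{eq:crit}
-\eta H_k^2\le\Psi_k\le C(\|v_{k-1}\|^2+H_k^2),\qquad \Psi_{k+1}-\Psi_k\le D_k-\delta\|v_k\|^2 .
\end{equation}
Indeed, $H_k^2\le E_k$, so $E_k+\Psi_k\ge(1-\eta)E_k$. This sum decreases by at least $\delta\|v_k\|^2$ at each step. Thus $w_k$ is bounded and $v_k\to0$, whence $e_k\to0$ and $h_{k+1}-h_k\to0$. For each fixed $m$ it follows that $\|y_{k+m}-y_k\|\ge maH_k-o(1)$. Since $y_k$ is bounded and $m$ is arbitrary, $H_k\to0$. So $\Psi_k\to0$, $E_k$ converges, and Opial's lemma applies.

\subsection{Moderate variation}
We first parametrize the intervals on which alternating steps make the linear example cycle. For $\frac{\sqrt{41}-1}{10}\le U\le\frac{\sqrt5-1}2$, put
\[
r=\frac{(1-U)(1+2U)}{(1+U)(2-U)},\qquad b^2=\frac{(1+U)^2(2-U)}{(1+2U)(1+U-U^2)},\qquad a=rb .
\]
Both $r=1-\frac{1+U^2}{2+U-U^2}$ and $\eps=\frac{1-U^2+U^3}{1+3U+U^2-2U^3}$ strictly decrease in $U$, as one sees from the numerators and denominators separately. The pair $(r,b^2)$ runs from $(r_0,\frac43)$ to $(r_1,\frac{3+\sqrt5}4)$. Define
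\[
m_0=\frac{b-aU}2,\qquad m_1=\frac{b+aU}2,\qquad \mu=\frac{m_0}U,\qquad \xi_0=(m_0,1),\qquad\xi_1=(m_1,U).
\]
Substitution gives $2(1-U)=b^2r(1+2r-rU)$ and $2(1+U)=b^2(1+2U+rU)$. These identities say that
\[
T_a\xi_0=\xi_1,\qquad T_b\xi_1=-\xi_0 .
\]
In particular $\Delta_1=0$, $m_0=\eps(1+U)/b$ and $m_1=(1+U)/b-bU$.

On the whole range we have $0.54<U<0.62$, $b>1.144$, $0.437<a<1/2$, $\eps\le1/3$ and $\eps/b\le1/(2\sqrt3)$. Hence $\mu<5/6$ and $m_0<0.47$, so $m_1=b-m_0>2/3$. After substituting for $b^2$, each of the inequalities $m_1\le\mu$ and $bU\le m_1$ reduces to $U^2+U\le1$, which holds. In summary,
\begin{equation}\label{eq:bounds}
\tfrac23<m_1\le\mu<\tfrac56,\qquad bU\le m_1 .
\end{equation}

\paragraph{The two extreme steps.} We identify the following quadratic forms in $\xi=(G,H)$ with their matrices:
\[
N_0=bG^2+2\eps GH+b\eps H^2,\qquad N_1=G^2/\mu+m_1H^2,\qquad N_2=G^2/m_1+\mu H^2 .
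\]
By \eqref{eq:bounds}, $N_1\preceq N_2$. Let $S$ swap the two coordinates. Then
\[
T_s^\top S=ST_s,\qquad N_0=-ST_b,\qquad N_0\xi_1=N_2\xi_1=S\xi_0,\qquad N_1\xi_0=S\xi_1 .
\]
Suppose a symmetric $2\times2$ matrix annihilates a vector with positive entries. It is then positive semidefinite if its off-diagonal entry is non-positive, or if one diagonal entry is non-negative. This applies to three matrices.
\begin{itemize}
\item $N_2-N_0$ annihilates $\xi_1$, and its off-diagonal entry is $-\eps$.
\item $N_1-T_a^\top N_2T_a$ annihilates $\xi_0$. Its off-diagonal entry is $-ac^2(c^2/m_1-\mu)$, which is negative because $c^2=1-a^2>3/4>\mu m_1$.
\item $N_0-T_b^\top N_1T_b$ annihilates $\xi_1$. Its last diagonal entry is $b\eps-\eps^2(b^2/\mu+m_1)\ge\eps(b-3\eps)>0$.
\end{itemize}
Also $T_b^\top N_0T_b\preceq N_0$, because $T_b$ is self-adjoint for the positive definite form $N_0$ and has its eigenvalues in $[-1,1]$.

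On the quadrant $G,H\ge0$, let $\tilde N$ equal $N_0$ where $UG\le m_1H$, and $N_2$ elsewhere. Thus $\tilde N$ is $N_0$ plus a positive multiple of $(UG-m_1H)_+^2$. The function $N=\max(N_1,\tilde N)$ is convex and non-decreasing in each coordinate, so its extension $N(|G|,|H|)$ to the plane is convex. We claim that
\begin{equation}\label{eq:N}
N(T_s\xi)\le N(\xi)\qquad\text{for all $\xi$ in the quadrant and all } s\in[a,b].
\end{equation}
For $s=a$ we have $N(T_a\xi)\le N_2(T_a\xi)\le N_1(\xi)\le N(\xi)$. For $s=b$, the vector $-T_b\xi$ lies in the cone $0\le G\le bH$, where $\tilde N=N_0$ by \eqref{eq:bounds}. So $N(T_b\xi)\le N_0(\xi)\le N(\xi)$.

\paragraph{The potential.} Before treating the other steps, define $\Phi=\mu N-G^2-H^2$ on the quadrant. On each of its finitely many quadratic pieces,
\begin{equation}\label{eq:Phi}
\partial_H\Phi\le0,\qquad 0\le\partial_G\Phi\le\tfrac23(G+aH).
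\end{equation}
Where $N=N_1$, this holds because $\Phi=-(1-\mu m_1)H^2$. Where $N=N_2$, we have $\Phi=(\mu/m_1-1)G^2-(1-\mu^2)H^2$ with $0\le\mu/m_1-1\le1/4$.

Where $N=N_0$, the condition $UG\le m_1H$ and the identity $N_0\xi_1=(1,m_0)$ give $\frac12\partial_GN_0\ge G/m_1$ and $\frac12\partial_HN_0\le\mu H$. This proves the two signs. On this piece we also have $G\ge\frac25H$, since otherwise $N_0\le bG^2+(\frac4{15}+\frac b3)H^2<N_1$. Hence
\[
\tfrac12\partial_G\Phi=(\mu b-1)G+\mu\eps H\le\tfrac5{18}H\le\tfrac13(G+aH).
\]

\paragraph{Intermediate steps.} With $W=G+sH$, and $|\cdot|$ the Euclidean norm, every $\xi$ in the plane satisfies
\begin{equation}\label{eq:energy}
T_s\xi=(qW,\,H-sW)=:(G',H'),\qquad |T_s\xi|^2=|\xi|^2-s^2(qW^2+H^2).
\end{equation}
Let $\xi\ne0$ lie in the quadrant. For $1\le s\le b$ we have $0\le-T_s\le-T_b$ entrywise, which gives \eqref{eq:N}. Now let $a<s<1$.

Suppose first that $H'<0$. Then $qH<sG$, so $G'\le G$. If $|H'|\le H$, then \eqref{eq:N} follows from the monotonicity of $N$. If $|H'|>H$, it follows from $\Phi(G',|H'|)\le\Phi(G,H)$ and $|T_s\xi|\le|\xi|$.

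Suppose next that $H'\ge0$. For $a\le t<s$ the point $T_t\xi=(G(t),H(t))$ lies in the open quadrant, and entrywise
\begin{align*}
\frac{d}{dt}T_t\xi&=\big((1-t^2)H(t)-tG(t),\,-G(t)-tH(t)\big)-2t^2(G+tH)\,(t,1)\\
&\le a^{-1}(T_a-I)T_t\xi .
\end{align*}
Every subgradient $\ell$ of $N$ at this point has non-negative entries. Therefore
\[
\Big\<\ell,\frac d{dt}T_t\xi\Big\>\le a^{-1}\big(N(T_aT_t\xi)-N(T_t\xi)\big)\le0 .
\]
So $N(T_s\xi)\le N(T_a\xi)\le N(\xi)$, and \eqref{eq:N} is proved.

\paragraph{The general problem.} For all $W,H\ge0$ and $s\in[a,b]$, we now have
\begin{equation}\label{eq:onestep}
\Phi(|q|W,|H-sW|)\le\Phi((W-sH)_+,H)+s^2(qW^2+H^2).
\end{equation}
For $W\ge sH$, this is \eqref{eq:N} combined with \eqref{eq:energy}. For $W<sH$, the point $(qW,H-sW)$ lies on the segment from $(0,H)$ to $T_s(0,H)$, so $N$ is at most $N(0,H)$ there. By \eqref{eq:energy} its squared length is at least $H^2-s^2(qW^2+H^2)$, and \eqref{eq:onestep} follows again.

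Let $\lambda_kL\in[\sigma a,\sigma b]$ with $0<\sigma<1$, and rescale by $L/\sigma$. Then $s_k\in[a,b]$ and $\|K\|=\sigma$, so $Z_k^2\ge(1-\sigma^2)\|v_k\|^2$. By \eqref{eq:Phi} and \eqref{eq:scalar},
\begin{align*}
\Phi((W_k-s_kH_k)_+,H_k)-\Phi(G_k,H_k)&\le\tfrac23W_k(W_k-s_kH_k-G_k)_+\\
&\le\tfrac23Z_k(Z_{k-1}-Z_k)_+\le\tfrac16Z_{k-1}^2 .
\end{align*}
Put $\Psi_k=\Phi(G_k,H_k)+\frac16Z_{k-1}^2$. Since $\Phi$ is non-increasing in $H$, equations \eqref{eq:tri} and \eqref{eq:onestep} give
\[
\Psi_{k+1}-\Psi_k\le D_k-(s_k^2-\tfrac16)Z_k^2 .
\]
Here $s_k^2>0.19>\frac16$, and $\Psi_k\ge\Phi(0,H_k)=-(1-\mu m_1)H_k^2$. So \eqref{eq:crit} holds, and $\beta(r)\ge b$. On the other hand, $\Delta_1=0$ gives $\beta(r)\le\beta_1(r)\le b$. Recall that $\beta$ is non-decreasing and at most $2/\sqrt3$, and that $b$ strictly decreases in $U$. We have proved:

\begin{theorem}\label{thm:exact}
For $r_1\le r\le r_0$ we have $\beta(r)=\beta_1(r)$. Moreover, $\beta(r)=2/\sqrt3$ if and only if $r\ge r_0$, that is, $1/r\le(3+\sqrt{41})/4$.
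\end{theorem}

\subsection{Large variation}
Now let $a$ be small and $1\le b\le1+a$. The constants $C_i$, and those implied by $O(\cdot)$, are absolute. In the linear example, the short steps must make about a quarter-turn before another long step can gain energy. We therefore use a potential that measures an angle. On the quadrant, let
\[
\Theta(G,H)=(G^2+H^2)\big(\phi-\tfrac\pi4\big),\qquad \phi=\arctan(G/H)\in[0,\tfrac\pi2].
\]
Its second derivatives are bounded. From $\tan\phi\ge\phi$ and $\cot\phi\ge\frac\pi2-\phi$ we get
\[
\partial_G\Theta=H+2G(\phi-\tfrac\pi4)\ge0,\qquad \partial_H\Theta=-G+2H(\phi-\tfrac\pi4)\le0,
\]
and these formulas give $H\partial_G\Theta-G\partial_H\Theta=G^2+H^2$.

Let $X_k=\|v_k\|$, $\Gamma_k=(G_k^2+Z_{k-1}^2)^{1/2}$ and $\Theta_k=\Theta(\Gamma_k,H_k)$. Then $\Gamma_{k+1}\le X_k$, and \eqref{eq:scalar} gives $X_k\le\Gamma_k+s_kH_k$. We drop the index $k$ from $s,X,W,Z,H$.

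If $s\le1$, monotonicity and Taylor's formula at $(X,H)$ give
\[
\Theta_{k+1}-\Theta_k\le\Theta(X,(H-sX)_+)-\Theta((X-sH)_+,H)\le s(1+C_0s)(X^2+H^2),
\]
while $D_k\ge s^2(1-s^2)(X^2+H^2)$. Define
\[
\chi(s)=\frac{s(1-s^2)}{1+C_0s},\qquad \omega=(1-a)\chi(a)=a+O(a^2),\qquad\Psi_k=\omega\Theta_k .
\]
The first condition in \eqref{eq:crit} holds with $\eta=\pi\omega/4$. The function $\chi$ is a concave function divided by a positive affine one, so it is quasi-concave on $[0,1]$. With $C_1=1+C_0$, we have $\chi(1-C_1a)=2a+O(a^2)\ge\chi(a)$. Hence $\omega\le(1-a)\chi(s)$ for $a\le s\le1-C_1a$. For these steps,
\[
\Psi_{k+1}-\Psi_k\le D_k-as^2(1-s^2)X^2,
\]
as \eqref{eq:crit} requires.

The remaining steps have $s=1+O(a)$. Put $Y=Z+H+aW$. Then
\[
\Gamma_{k+1}=O(Y),\qquad H_{k+1}\ge(sW-H)_+=W+O(Y),\qquad\Gamma_k\ge(W-sH)_+=W+O(Y).
\]
By the monotonicity of $\Theta$, and since its gradient grows linearly,
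\[
\Theta_{k+1}-\Theta_k\le\Theta(0,W)-\Theta(W,0)+O(WY+Y^2)=-\tfrac\pi2W^2+O(WY+Y^2).
\]
Multiply by $\omega$ and use Young's inequality. For small $a$ we get
\[
\Psi_{k+1}-\Psi_k\le\tfrac12(Z^2+H^2)-\big(\tfrac\pi2a-C_2a^2\big)W^2,
\qquad D_k\ge\tfrac34(Z^2+H^2)-b^2(b^2-1)W^2 .
\]
So \eqref{eq:crit} holds if $b^2(b^2-1)<\frac\pi2a-C_2a^2$. This is true for $b=1+\frac\pi4a-C_3a^2$, with $C_3$ large and $a$ small. Take $a=r$, note that $[rb,b]\subset[r,b]$, and compare with \eqref{eq:upper}. We have proved:

\begin{theorem}\label{thm:small}
As $r\to0$, $\beta(r)=1+\frac\pi4r+O(r^2)$.
\end{theorem}

Thus the constant $1$ in Becker's bound, which is not sharp for constant steps, is sharp when the ratio between steps is unrestricted.

The best bound from a fixed Hilbert norm is $(1-r+r^2)^{-1/2}=1+\frac12r+O(r^2)$, so it falls short of $\beta(r)$ for all small $r$. It also falls short for $r_1<r<1/2$ and is exact at $r_1$, since at that bound \eqref{eq:Delta1} equals $(1-3r+r^2)^2/(1-r+r^2)^2$.

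For $0<r<r_1$ we have not determined $\beta(r)$ exactly. Theorem~\ref{thm:norm} and \eqref{eq:Delta}, with $n=1,4,12$ respectively, give for example
\[
1.133\le\beta(\tfrac13)\le1.139,\qquad 1.091\le\beta(\tfrac15)\le1.101,\qquad 1.048\le\beta(\tfrac1{10})\le1.062 .
\]
We conjecture that the periodic schedules of Section~\ref{sec:linear} are always the worst case. Finally, the proofs use only the maximal monotonicity of $\partial f$ and $\partial g$, so all three theorems also hold for monotone inclusions.

\end{document}
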